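\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\qed}{\hfill\rule{2mm}{3mm}\vspace{3mm}}
\numberwithin{equation}{section}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cQ{\mathcal Q}\def\cK{\mathcal K}
\def\ep{\varepsilon}\def\si{\sigma}\def\la{\lambda}
\def\rk{\operatorname{rk}}

\title{A necessary and sufficient stochastic maximum principle under probability distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a behavioral control problem with rank-dependent utilities of the running and terminal state, and a running prospect-theory value of a bounded consumption rate. The state is a real-valued diffusion with deterministic coefficients, concave Lipschitz drift and affine volatility, and one rewarded risky position can be scaled without limit. The state utilities are concave and grow at most quadratically. Their distortions have continuous derivatives of bounded variation and may be inverse-$S$-shaped, so the problem is in general not concave. We prove that a control is globally optimal if and only if it satisfies a maximum principle in which the state is a nonincreasing function of the adjoint process. The distributions may have atoms. The proof rests on a quantile formulation for running terms: up to closure and domination, the attainable flows of quantile functions form a convex set.

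\vspace{.3cm}\noindent
{\bf Key words:} probability distortion, cumulative prospect theory, stochastic maximum principle, sufficient condition, quantile formulation

\vspace{.3cm}\noindent
{\bf AMS subject classifications.} Primary 93E20; Secondary 91G10, 60E15.
\end{abstract}

\section{Introduction}

In the rank-dependent utility of Quiggin \cite{Qu} and the cumulative prospect theory (CPT) of Tversky and Kahneman \cite{TK}, the weight of an outcome depends on its rank. The empirically relevant distortions are inverse-$S$-shaped, that is, they overweight both tails. A control problem with such a criterion is in general neither time-consistent nor concave. We study the optimum as seen from time zero; see Hu, Jin and Zhou \cite{HJZ} for the equilibrium point of view.

For terminal wealth in a complete market, concavity can be restored by taking the quantile function as the decision variable. This method goes back to Dybvig \cite{Dy}. It was developed by Carlier and Dana \cite{CDa}, Jin and Zhou \cite{JZ}, He and Zhou \cite{HZ}, Xia and Zhou \cite{XZ} and Xu \cite{Xu}. Jouini and Kallal \cite{JK} and Bernard and Sturm \cite{BS} treat imperfect markets, for preferences that are averse to mean-preserving spreads. These are static reductions. They do not say which distributions of wealth at different times can be produced by a single strategy.

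To handle running terms, Liang and Xiong \cite{LX} gave up the quantile formulation. They derived a first-order necessary condition for controls and terminal states with continuous distributions. This leaves open which solutions of the condition are optimal. The gap is real: Example \ref{ex:false} gives a continuum of non-optimal solutions in the Black--Scholes market. The sufficient maximum principles of mean-field control, such as \cite{CD} and \cite[Theorem 3.5]{ABC}, ask for a criterion that is concave in the random variable. For a rank-dependent utility this forces the distortion to be convex \cite{CKS}, which excludes the inverse-$S$ shape.

The following model shows what we have in mind.

\begin{example}\label{ex:intro}
{\bf (Investment and consumption with frictions)} \rm
An investor holds amounts $u_t\in[0,\infty)^d$ in $d$ stocks. She consumes at a bounded rate $c_t$, measured from a reference level. Her wealth follows
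\[
dX_t=\big(\iota+r(X_t-\mathbf 1\cdot u_t)+\mu\cdot u_t-c_t\big)dt+(\si_0+\Sigma u_t)\cdot dW_t .
\]
Here $\iota\,dt+\si_0\cdot dW_t$ is a net income that need not be hedgeable. The interest $r(\cdot)$ is smooth, Lipschitz and concave, because borrowing costs more than lending earns. Some risky stock has $\mu^i>\sup r'$. The investor values $c_t$ by CPT, and she values her wealth by a rank-dependent utility at every time, not only at the horizon.
\end{example}

For a class of scalar systems containing this example, specified in (H.1)--(H.4) below, we characterize the optimal controls completely (Theorem \ref{main}). When the distributions of the state are continuous, the answer is short (Corollary \ref{cont}):
\begin{quote}
\em A control is optimal if and only if it maximizes the Hamiltonian and, at almost every time, the adjoint process is a nonincreasing function of the state.
\end{quote}
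When there are atoms, the state no longer determines its own rank. The adjoint process, which then lives on an extension of the probability space, turns out to have no atoms at almost every time, and it supplies the rank. Behind these results is Theorem \ref{convex}: the quantile formulation does extend to running terms, and to nonlinear dynamics. To our knowledge, no such characterization was known for running utilities of the state under non-convex distortions. Our hypotheses and those of \cite{LX} are not nested; see Remark \ref{scope}.

Several ideas are borrowed. Convexity in the quantile function is the one-dimensional case of McCann's displacement convexity \cite{Mc}. For martingales, the convexity of the set of quantile flows can be read from Kellerer's theorem \cite{Ke}. We produce lotteries from Strassen's theorem \cite{St} and Bass's embedding \cite{Ba}. Renewing an optimal coupling at each time is a known device for estimating Wasserstein distances \cite{ACJ}. Selecting the adjoint process among the gradients of the value function follows Clarke and Vinter \cite{CV}. Linearizing one part of a difference of concave functions is in the spirit of Toland \cite{To}.

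Section 2 states the problem and the results, and Section 3 proves them. Section 4 contains three applications, and Section 5 concludes.

\section{Problem Formulation and Main Result}

Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$, with augmented filtration $(\cF_t)$. We write $F_Y$ and $Q_Y$ for the distribution and quantile functions of $Y$. The set of square-integrable quantile functions is $\cQ$, and $\|\cdot\|$ is the $L^2$ norm on $\Omega$ or on $(0,1)$. A functional that depends only on the law is applied both to $Y$ and to $Q_Y$. The constant $K$ may change from line to line.

The Hardy--Littlewood inequality \cite{FS} states that
\begin{equation}\label{HL}
\EE[pY]\ \ge\ \langle p,Q_Y\rangle,\qquad\text{where }\ \langle p,Q\rangle:=\int_0^1Q_p(1-z)Q(z)\,dz .
\end{equation}
Equality holds if and only if $p$ and $Y$ are {\em anti-comonotone}, which means that $(p(\omega)-p(\omega'))(Y(\omega)-Y(\omega'))\le0$ for almost all pairs $(\omega,\omega')$. If one of two anti-comonotone variables has a continuous distribution, the other is a nonincreasing function of it.

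The state equation is
\begin{equation}\label{state}
dX_t=\big(b(t,u_t,X_t)-c_t\big)dt+\si(t,u_t,X_t)\cdot dW_t,\qquad X_0=x_0\in\RR .
\end{equation}
The control $u$ takes values in a nonempty closed convex set $U\subseteq\RR^d$, and $c$ in a nonempty compact set $C\subset\RR$. The objective is
\begin{equation}\label{obj}
J(u,c)=\int_0^T\big(G_t(c_t)+R_t(X_t)\big)dt+L(X_T),
\end{equation}
where $R_t$ and $L$ are the rank-dependent utilities
\[
R_t(Y)=\int_0^1h(t,Q_Y(z))\,\varpi'(1-z)\,dz,\qquad
L(Y)=\int_0^1l(Q_Y(z))\,w'(1-z)\,dz .
\]
We assume the following throughout.
\begin{itemize}
\item[(H.1)] $b:[0,T]\times\RR^d\times\RR\to\RR$ is continuous. It is concave and continuously differentiable in $(u,x)$, with bounded derivatives. Also $\si(t,u,x)=\si_0(t)+\si_1(t)x+\si_2(t)u\in\RR^m$, with continuous deterministic coefficients.
\item[(H.2)] There is $e\in\RR^d$ such that $u+\nu e\in U$, $\si_2(t)e\ne0$ and $b_u(t,u,x)\cdot e>0$ for all $t$, $x$, $u\in U$ and $\nu\ge0$.
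\item[(H.3)] $h$ is Borel and $h(\cdot,0)$ is bounded. The functions $h(t,\cdot)$ and $l$ are concave and continuously differentiable, with $0\le h_x\le K(1+|x|)$ and $0<l'\le K(1+|x|)$. The distortions $\varpi$ and $w$ are nondecreasing maps of $[0,1]$ onto itself, with continuous derivatives of bounded variation, and $w'>0$ on $(0,1)$.
\item[(H.4)] $G_t(c)$ depends only on $t$ and on the law of the $C$-valued variable $c$. It is jointly continuous for the weak topology.
\end{itemize}
Condition (H.2) says that some risky position earns a premium and can be enlarged at will. No curvature is imposed on $\varpi$, $w$ or $G$. In particular, (H.4) allows the CPT value
\begin{equation}\label{cpt}
G(c)=\int_0^\infty\varpi_+\big(\PP\{\zeta_+(c^+)>y\}\big)dy-\int_0^\infty\varpi_-\big(\PP\{\zeta_-(c^-)>y\}\big)dy
\end{equation}
for any continuous distortions $\varpi_\pm$ and any continuous increasing $\zeta_\pm$ with $\zeta_\pm(0)=0$.

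\begin{definition}
A control $(u,c)$ is admissible if it is progressively measurable, takes values in $U\times C$, and $\EE\int_0^T|u_t|^2dt<\infty$.
\end{definition}

{\bf Problem.} Maximize $J$ over all admissible controls.

\medskip
The functionals $R_t$ and $L$ are nondecreasing and concave on $\cQ$. The first theorem says that the dynamics respect this structure.

\begin{theorem}\label{convex}
Let $(u^0,c^0)$ and $(u^1,c^1)$ be admissible, with states $X^0$ and $X^1$. For $\la\in[0,1]$ put
\begin{equation}\label{interp}
Q^\la_t=(1-\la)Q_{X^0_t}+\la Q_{X^1_t},\qquad G^\la_t=(1-\la)G_t(c^0_t)+\la G_t(c^1_t).
\end{equation}
For every $\ep>0$ there is an admissible $(u,c)$, with state $X$, such that
\[
\int_0^T\|(Q^\la_t-Q_{X_t})^+\|dt+\|(Q^\la_T-Q_{X_T})^+\|\le\ep,\qquad
\int_0^TG_t(c_t)dt\ge\int_0^TG^\la_tdt-\ep .
\]
If $l$ is strictly concave, all optimal controls give the same law of $X_T$. If each $h(t,\cdot)$ is strictly concave and $\varpi'>0$ on $(0,1)$, they give the same law of $X_t$ for every $t$.
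\end{theorem}

Fix an admissible $(\bar u,\bar c)$ with state $\bar X$. Write $\bar Q_t=Q_{\bar X_t}$ and $\bar b_x(t)=b_x(t,\bar u_t,\bar X_t)$, and define $\bar b(t)$ and $\bar b_u(t)$ in the same way.

An {\em extension} is a probability space with a filtration $(\cG_t)$ satisfying the usual conditions, and a $(\cG_t)$-Brownian motion, again called $W$. Since $\bar u,\bar c,\bar X$ are functionals of $W$, they are defined on every extension. The adjoint equation is
\begin{equation}\label{adj}
dp_t=-\big(\bar b_x(t)p_t+\si_1(t)\cdot q_t+g_t\big)dt+q_t\cdot dW_t+dN_t .
\end{equation}
In a solution, $p$ is adapted and c\`adl\`ag with $\EE\sup_tp_t^2<\infty$, the processes $q$ and $g$ are progressive and square integrable, and $N$ is a square-integrable martingale with $[N,W]=0$.

\begin{theorem}\label{main}
Under {\rm(H.1)--(H.4)}, the control $(\bar u,\bar c)$ is optimal if and only if, on some extension, \eqref{adj} has a solution $(p,q,g,N)$ that satisfies {\rm(M1)--(M3)} for a.e.\ $t$, and {\rm(M4)}.
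\begin{itemize}
\item[\rm(M1)] Almost surely, $p_t>0$ and
\begin{equation}\label{vi}
\big(p_t\bar b_u(t)+\si_2(t)^\top q_t\big)\cdot(v-\bar u_t)\le0\quad\text{for all }v\in U.
\end{equation}
\item[\rm(M2)] For all $C$-valued $Q\in\cQ$, \ $G_t(Q)-\langle p_t,Q\rangle\le G_t(\bar c_t)-\EE[p_t\bar c_t]$.
\item[\rm(M3)] $p_t$ has a continuous distribution, and $\bar X_t=\bar Q_t(\xi_t)$ with $\xi_t=1-F_{p_t}(p_t)$. On the event that $\bar X_t$ is not an atom of its law,
\begin{equation}\label{goff}
g_t=h_x(t,\bar X_t)\,\varpi'\big(1-F_{\bar X_t}(\bar X_t)\big).
\end{equation}
Moreover,
\begin{equation}\label{gin}
R_t(Q)-R_t(\bar X_t)\le\EE\big[g_t\big(Q(\xi_t)-\bar X_t\big)\big]\quad\text{for all }Q\in\cQ .
\end{equation}
\item[\rm(M4)] For all $Q\in\cQ$, \ $L(Q)-\langle p_T,Q\rangle\le L(\bar X_T)-\EE[p_T\bar X_T]$.
\end{itemize}
\end{theorem}

Conditions (M2) and (M4) are static quantile problems of the kind solved in \cite{JZ,XZ,Xu}, with the adjoint process as pricing kernel. Condition \eqref{gin} tests $g_t$ only against nonincreasing functions of $p_t$. It does not make $g_t$ a supergradient of $R_t$; see Example \ref{ex:run}.

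\begin{corollary}\label{cont}
Suppose that $\bar X_t$ has a continuous distribution for a.e.\ $t$ and for $t=T$. Let $(p,q)$ be the $(\cF_t)$-adapted solution of \eqref{adj} with $N=0$, with $g$ given by \eqref{goff}, and with
\begin{equation}\label{term}
p_T=l'(\bar X_T)\,w'\big(1-F_{\bar X_T}(\bar X_T)\big).
\end{equation}
Then $(\bar u,\bar c)$ is optimal if and only if, for a.e.\ $t$, \eqref{vi} and {\rm(M2)} hold and $p_t$ is a nonincreasing function of $\bar X_t$.
\end{corollary}

\begin{remark}\label{scope}\rm
For $h=0$, the equation in Corollary \ref{cont} is the adjoint equation of \cite{LX}. That paper allows non-concave dynamics and a distorted control that enters the volatility, and it works with a positive state and Inada conditions. None of this is covered here. On the other hand, it has no running distortion of the state, no atoms in the state, and no sufficiency.

Condition (H.2) cannot simply be dropped. If $U$ and $C$ are single points and $X=W$, the only control is optimal. Yet for $h=0$, $l(x)=x$ and strictly concave $w$, the adjoint $p_t$ is strictly increasing in $X_t$.
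\end{remark}

\section{Proof of the Main Result}

For sufficiency, we couple a competing control to the adjoint process afresh at every date of a fine partition. For necessity, we first show that the value function is concave. We then build the adjoint process forward in time from its supergradients, using the current value of the adjoint to break ties in the state.

We use five standard facts.

\smallskip
{\em (a) Stability and comparison.} The difference $D$ of two solutions of \eqref{state} with the same control satisfies $dD=\beta D\,dt+D\si_1\cdot dW$, with $\beta$ bounded. So the state is nondecreasing and $L^2$-Lipschitz in its initial value. Adding a nonnegative drift increases the state. The functionals $R_t$ and $L$ are nondecreasing. Since $\|Q_Y-Q_{Y'}\|\le\|Y-Y'\|$, they are bounded and Lipschitz on bounded subsets of $L^2$, uniformly in $t$. We also use the usual $L^2$ estimates for forward and backward equations \cite{YZ}.

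\smallskip
{\em (b) Second-order dominance} \cite{FS,St}. Write $Y\preceq Z$ if $\int_0^zQ_Y\le\int_0^zQ_Z$ for all $z\in[0,1]$. Then $Z\preceq\EE[Z|\cF_t]$, and
\begin{equation}\label{ssd}
(1-\la)Q_Y+\la Q_Z\preceq(1-\la)Y+\la Z .
\end{equation}
If $Y\preceq Z$, there is a Markov kernel $\kappa$ that carries the law of $Z$ to that of $Y$ and satisfies $\int y\,\kappa(x,dy)\le x$.

\smallskip
{\em (c) Copies.} Consider a control and its state $X$ on $[t,T]$, as functionals of $W$. Suppose that $Y$ has the law of $X_t$, and that $Y$ and an independent uniform variable are both known at time $t$. The transfer theorem \cite[Theorem 6.10]{Ka} gives a Wiener-distributed path $W'$ on $[0,t]$, known at time $t$, with $X_t(W')=Y$. Continue $W'$ by the increments of $W$. Evaluated at $W'$, the control and the state keep their law, are adapted, and satisfy the equation in \eqref{state} on $[t,T]$. We call them a {\em copy started at $Y$}.

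\smallskip
{\em (d) Ranks.} Let $t>0$, and let $Y_1,\dots,Y_k$ be $\cF_t$-measurable. Order the outcomes lexicographically by $(Y_1,\dots,Y_k,W^1_t)$, where $W^1$ is the first coordinate of $W$. Put
\[
\xi(\omega)=\rk_t(Y_1,\dots,Y_k)(\omega):=\PP\{\omega':\omega'\text{ precedes }\omega\}.
\]
Ties have probability zero, so $\EE\xi^n=1/(n+1)$ by symmetry. Thus $\xi$ is uniform, and $Y_1=Q_{Y_1}(\xi)$ a.s. Progressive processes have progressive ranks.

\smallskip
{\em (e)} Suppose that $Y_n\to Y$ in probability in a Polish space, and that all $Y_n$ have the same law $\mu$. Then $f(Y_n)\to f(Y)$ in $L^2$ for every $f\in L^2(\mu)$. This follows by approximating $f$ with bounded continuous functions.

\subsection{Concavity of the value function}

A {\em mixed consumption} $\mathbf c$ is a finite family of $C$-valued progressive processes $c^j$, with deterministic weights $\la_j\ge0$ that sum to one. It enters \eqref{state} through $\hat c=\sum_j\la_jc^j$, and it earns $G_t(\mathbf c_t)=\sum_j\la_jG_t(c^j_t)$.

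For the state $X$ started at time $s$ from $\eta\in L^2(\cF_s)$, put
\[
I_{s,t}(\eta;u,\mathbf c)=\int_s^t\big(G_\tau(\mathbf c_\tau)+R_\tau(X_\tau)\big)d\tau,\qquad J_s=I_{s,T}+L(X_T).
\]
Define, using ordinary controls only,
\[
V_s(\eta)=\sup\big\{J_s(\eta';u,c):\ \eta'\in L^2(\cF_s),\ \eta'\preceq\eta,\ (u,c)\text{ admissible}\big\}\in(-\infty,\infty].
\]
This depends only on the law of $\eta$ and is monotone for $\preceq$. We have $V_T\ge L$, and $V_0(x_0)=\sup J$ by (a).

The next lemma says that fair lotteries cost nothing in the limit.

\begin{lemma}\label{dpp}
Let $s<t$ and $\eta\in L^2(\cF_s)$. Let $X$ be the state started from $\eta$ under $u$ and a mixed consumption $\mathbf c$. Then
\[
V_s(\eta)\ge I_{s,t}(\eta;u,\mathbf c)+V_t(X_t).
\]
\end{lemma}
{\bf Proof:}
Fix $\eta'\in L^2(\cF_t)$ with $\eta'\preceq X_t$, and a control $(u',c')$ on $[t,T]$. Let $r=t-2\delta>s$, with $\delta>0$. We construct an ordinary control whose state $\hat X$ starts from $\eta$.

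Divide $[s,t]$ into $n$ equal intervals, and divide each of them in the proportions $\la_j$. Let $c^{(n)}$ equal $c^j$ on the $j$-th pieces. The indicator of these pieces tends weakly to $\la_j$. Hence $\int_s^\cdot c^{(n)}\to\int_s^\cdot\hat c$ uniformly and boundedly, and $\int_s^\cdot G_\tau(c^{(n)}_\tau)d\tau\to\int_s^\cdot G_\tau(\mathbf c_\tau)d\tau$ uniformly. Use $(u,c^{(n)})$ on $[s,r]$. By Gronwall's inequality, $\sup_{\tau\le r}\|\hat X_\tau-X_\tau\|\to0$ as $n\to\infty$, uniformly in $\delta$.

Put $Z=\EE[X_t|\cF_r]$, so that $\eta'\preceq Z$. Take the kernel $\kappa$ from (b), and let $k(x,\cdot)$ be the quantile function of $\kappa(x,\cdot)$. Define
\[
M_\tau=\int_r^\tau(\si_2e)\cdot dW,\qquad Y=k\big(Z,F_{M_{t-\delta}}(M_{t-\delta})\big).
\]
The variable $M_{t-\delta}$ is a nondegenerate Gaussian, independent of $\cF_r$. So $Y$ has the law of $\eta'$, and $\EE[Y|\cF_r]\le Z$.

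For $r<\tau<t-\delta$ we have $\EE[Y|\cF_\tau]=f(\tau,Z,M_\tau)$, where $f(\tau,Z,\cdot)$ is a Gaussian convolution of a nondecreasing function. It\^o's formula therefore gives
\[
Y-\EE[Y|\cF_r]=\int_r^t\nu\,dM,\qquad \nu\ge0,\qquad \EE\int_r^t\nu^2d\tau\le K\|\eta'\|^2,
\]
with $\nu=0$ after $t-\delta$. Fix $(u_*,c_*)\in U\times C$. On $(r,t]$ use the control $(u_*+\nu e,c_*)$, which (H.2) allows. Then $\sup_{\tau\le t}\|\hat X_\tau\|$ is bounded uniformly in $n$ and $\delta$. By the Cauchy--Schwarz inequality and the It\^o isometry,
\[
\Big\|\hat X_t-\hat X_r-\int_r^t\nu\,dM\Big\|\le K\sqrt\delta .
\]
Also $\|Z-X_r\|\le\|X_t-X_r\|$. Hence $\hat X_t\ge Y-\epsilon$ for a random variable $\epsilon$ with $\|\epsilon\|\to0$ as $n\to\infty$ and $\delta\to0$. The reward collected on $[s,t]$ tends to $I_{s,t}(\eta;u,\mathbf c)$.

The increment $W_t-W_{t-\delta}$ provides a uniform variable independent of $Y$. After time $t$, use a copy of $(u',c')$ started at $Y$. By (a), the reward collected after $t$ is at least $J_t(\eta';u',c')-o(1)$. Taking the supremum over $\eta'$ and $(u',c')$ proves the lemma.
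\qed

\begin{lemma}\label{inter}
Let $X^0$ and $X^1$ be states on $[s,T]$ under ordinary controls, with initial values in $L^2(\cF_s)$. In the notation \eqref{interp},
\[
V_s(Q^\la_s)\ge\int_s^T\big(G^\la_t+R_t(Q^\la_t)\big)dt+L(Q^\la_T).
\]
\end{lemma}
{\bf Proof:}
The case $s=T$ is clear. Otherwise take a partition $s=t_0<\dots<t_n=T$ and fix $k$. If $t_k>0$, choose two independent $\cF_{t_k}$-measurable uniform variables, and call the first one $\vartheta$. Let $(\tilde u^i,\tilde c^i,\tilde X^i)$ be copies started at $Q_{X^i_{t_k}}(\vartheta)$, for $i=0,1$. If $t_k=0$, use the originals. In both cases $Y=(1-\la)\tilde X^0+\la\tilde X^1$ has quantile function $Q^\la_{t_k}$ at time $t_k$.

Start the state $X$ from $Y_{t_k}$. Use the control $(1-\la)\tilde u^0+\la\tilde u^1$, and the mixture of $\tilde c^0$ and $\tilde c^1$ with weights $1-\la$ and $\la$. By (H.1), $Y$ satisfies the same equation as $X$ with an additional nonpositive drift. So $X\ge Y$, and \eqref{ssd} gives $Q^\la_{t_{k+1}}\preceq X_{t_{k+1}}$. By Lemma \ref{dpp},
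\[
V_{t_k}(Q^\la_{t_k})\ge\int_{t_k}^{t_{k+1}}\big(G^\la_t+R_t(Y_t)\big)dt+V_{t_{k+1}}(Q^\la_{t_{k+1}}).
\]
For $t\in[t_k,t_{k+1}]$ we have
\[
\|Q_{Y_t}-Q^\la_t\|\le\|Y_t-Y_{t_k}\|+\|Q^\la_{t_k}-Q^\la_t\|\le2\max_i\|X^i_t-X^i_{t_k}\| .
\]
The right side tends to zero uniformly with the mesh. Chain the inequalities, use $V_T\ge L$, and refine the partition.
\qed

\noindent{\bf Proof of Theorem \ref{convex}:}
The last two proofs use only that $R_t$ and $L$ depend on the law and have the properties in (a). So they apply to $R_t(Q)=-n\|(Q^\la_t-Q)^+\|$ and $L(Q)=-n\|(Q^\la_T-Q)^+\|$. By Lemma \ref{inter}, some admissible control gives this modified objective a value of at least $\int_0^TG^\la_tdt-\ep$. Since $G$ is bounded, both claimed inequalities hold for large $n$.

Now return to the original objective, and apply Lemma \ref{inter} to two optimal controls with $\la=1/2$. The concavity inequalities for $L$, and for $R_t$ at a.e.\ $t$, must be equalities. Strict concavity, together with the $L^2$-continuity of the states in $t$, gives the uniqueness statements.
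\qed

We write $\partial V_t(\bar X_t)$ for the set of $\pi\in L^2(\cF_t)$ such that $V_t(\eta)\le V_t(\bar X_t)+\EE[\pi(\eta-\bar X_t)]$ for all $\eta\in L^2(\cF_t)$.

\begin{lemma}\label{value}
Let $(\bar u,\bar c)$ be optimal. Then $V_t$ is finite, concave and locally Lipschitz on $L^2(\cF_t)$, and $V_t(\bar X_t)=J_t(\bar X_t;\bar u,\bar c)$. For $t>0$, every $\pi\in\partial V_t(\bar X_t)$ is anti-comonotone with $\bar X_t$ and satisfies
\begin{equation}\label{pibd}
\|\pi\|\le K,\qquad \int_0^aQ_\pi(z)dz\ge\gamma(a)>0\quad(0<a\le1),
\end{equation}
where $K$ and $\gamma$ do not depend on $t$ or $\pi$.
\end{lemma}
{\bf Proof:}
Take states $X^i$ on $[t,T]$ with $X^i_t\preceq\eta^i$. Then $Q^\la_t\preceq(1-\la)\eta^0+\la\eta^1$ by \eqref{ssd}. Lemma \ref{inter} and the concavity of $R_\tau$ and $L$ on $\cQ$ now show that $V_t$ is concave.

Optimality and Lemma \ref{dpp} with $s=0$ give $V_t(\bar X_t)\le J_t(\bar X_t;\bar u,\bar c)$. The reverse inequality holds by definition. A constant control gives $V_t(\eta)\ge-K(1+\|\eta\|^2)$. By concavity, $V_t(\eta)\le2V_t(\bar X_t)-V_t(2\bar X_t-\eta)$. So $V_t$ is bounded on bounded sets, uniformly in $t$. It is therefore locally Lipschitz, and $\|\pi\|\le K$.

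The variable $\eta=\bar Q_t(\rk_t(-\pi))$ has the law of $\bar X_t$. Hence $\EE[\pi\bar X_t]\le\EE[\pi\eta]=\langle\pi,\bar Q_t\rangle$, which is the equality case of \eqref{HL}.

Finally, let $A=\{\rk_t(\pi)\le a\}$, and run $(\bar u,\bar c)$ from $\bar X_t+\mathbf 1_A$. By the linear equation in (a), the terminal state is at least $\bar X_T+\Gamma\mathbf 1_A$, where
\[
\Gamma=\exp\Big(-K-2\sup_{\tau\le T}\Big|\int_0^\tau\si_1\cdot dW\Big|\Big)\in(0,1].
\]
Thus
\[
\int_0^aQ_\pi=\EE[\pi\mathbf 1_A]\ge V_t(\bar X_t+\mathbf 1_A)-V_t(\bar X_t)\ge L(\bar X_T+\Gamma\mathbf 1_A)-L(\bar X_T).
\]
The quantile function of $\bar X_T+\Gamma\mathbf 1_A$ lies in the set
\[
\Big\{Q\in\cQ:\ \bar Q_T\le Q\le\bar Q_T+1,\ \int_0^1(Q-\bar Q_T)\ge\int_0^aQ_\Gamma\Big\}.
\]
This set is compact in $L^2$ by Helly's theorem. On it, $L-L(\bar Q_T)$ is continuous, and it is strictly positive because $l'>0$ and $w'>0$. Its minimum is the required $\gamma(a)$.
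\qed

\subsection{The adjoint process on one interval}

Put $\psi(z)=\varpi'(1-z)$. By (H.3), $\psi=\psi_1-\psi_2$, where $\psi_1$ and $\psi_2$ are continuous, nonnegative and nonincreasing. Choose $K_0$ such that $h_x(t,x)(\psi_1(0)+\psi_2(0))\le K_0(1+|x|)$.

Let $\xi$ be an $\cF_t$-measurable uniform variable with $\bar X_t=\bar Q_t(\xi)$. Denote by $\cK_t(\xi)$ the set of $\cF_t$-measurable variables $g_t$ with $|g_t|\le K_0(1+|\bar X_t|)$ that satisfy \eqref{goff} off the atoms and satisfy \eqref{gin} with $\xi$ in place of $\xi_t$. This set is convex and closed in $L^2$.

\begin{lemma}\label{deriv}
Let $t>0$, $Z\in L^2(\cF_t)$ and $\xi^Z=\rk_t(\bar X_t,Z)$. Then
\[
R_t'(Z):=\lim_{\ep\downarrow0}\frac{R_t(\bar X_t+\ep Z)-R_t(\bar X_t)}\ep=\EE\big[h_x(t,\bar X_t)\psi(\xi^Z)Z\big].
\]
For $\xi$ as above, the variable $g=h_x(t,\bar X_t)\big(\psi_1(\xi^Z)-\psi_2(\xi)\big)$ belongs to $\cK_t(\xi)$ and satisfies $\EE[gZ]\le R'_t(Z)$.
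\end{lemma}
{\bf Proof:}
We omit $t$. Let $R^i$ be defined like $R$, with $\psi_i$ in place of $\psi$. By \eqref{HL}, $R^i(Y)\le\EE[h(Y)\psi_i(\vartheta)]$ for every uniform $\vartheta$, with equality if $Y=Q_Y(\vartheta)$. Put $\vartheta_\ep=\rk(\bar X+\ep Z)$ and $D_\ep=(h(\bar X+\ep Z)-h(\bar X))/\ep$. Then
\[
\EE[D_\ep\psi_i(\vartheta_\ep)]\le\frac{R^i(\bar X+\ep Z)-R^i(\bar X)}\ep\le\min\big\{\EE[D_\ep\psi_i(\xi^Z)],\ \EE[D_\ep\psi_i(\xi)]\big\}.
\]
For each pair of outcomes, the orders that define $\vartheta_\ep$ and $\xi^Z$ agree when $\ep$ is small. So $\vartheta_\ep\to\xi^Z$. Dominated convergence gives the formula for $R'(Z)$. It also gives
\[
\EE[h_x(\bar X)\psi_2(\xi^Z)Z]\le\EE[h_x(\bar X)\psi_2(\xi)Z],
\]
which is the inequality $\EE[gZ]\le R'(Z)$.

Off the atoms, $\xi^Z=\xi=F_{\bar X}(\bar X)$, so \eqref{goff} holds. The functions $\phi_i=h_x(\bar Q)\psi_i$ are nonincreasing, and $g=\phi_1(\xi^Z)-\phi_2(\xi)$. By \eqref{HL}, $\EE[gQ(\xi)]\ge\int_0^1(\phi_1-\phi_2)Q$. Also $\EE[g\bar X]=\int_0^1(\phi_1-\phi_2)\bar Q$. Finally, $R(Q)-R(\bar Q)\le\int_0^1(\phi_1-\phi_2)(Q-\bar Q)$, because $h$ is concave and $\psi\ge0$. These three relations give \eqref{gin}.
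\qed

The point of the next lemma is that the rank process can be prescribed in advance.

\begin{lemma}\label{step}
Let $(\bar u,\bar c)$ be optimal, $s<t$, and $\pi\in\partial V_s(\bar X_s)$. Let $(\xi_\tau)_{s<\tau\le t}$ be progressive, with $\xi_\tau$ uniform and $\bar X_\tau=\bar Q_\tau(\xi_\tau)$. Then \eqref{adj} has an $(\cF_\tau)$-adapted solution on $[s,t]$ with
\[
N=0,\qquad p_s=\pi,\qquad p_t\in\partial V_t(\bar X_t),
\]
such that \eqref{vi}, {\rm(M2)} and $g_\tau\in\cK_\tau(\xi_\tau)$ hold at a.e.\ time $\tau$.
\end{lemma}
{\bf Proof:}
Let $\mathcal B$ be the set of pairs $(g,\rho)$ such that $g$ is progressive, $g_\tau\in\cK_\tau(\xi_\tau)$ for a.e.\ $\tau$, and $\rho\in\partial V_t(\bar X_t)$. This is a nonempty, bounded, closed and convex subset of a Hilbert space, so it is weakly compact.

Take a triple $\theta=(\eta,u,\mathbf c)$, where $\eta\in L^2(\cF_s)$, $u$ is admissible and $\mathbf c$ is a mixed consumption. Let $Z$ solve
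\[
dZ=\big(\bar b_xZ+\bar b_u\cdot(u-\bar u)-(\hat c-\bar c)\big)d\tau+\big(\si_1Z+\si_2(u-\bar u)\big)\cdot dW,\qquad Z_s=\eta,
\]
and put
\[
\Lambda_\theta(g,\rho)=\EE[\rho Z_t]-\EE[\pi\eta]+\int_s^t\big(\EE[g_\tau Z_\tau]+G_\tau(\mathbf c_\tau)-G_\tau(\bar c_\tau)\big)d\tau .
\]

Start the state $X^\ep$ from $\bar X_s+\ep\eta$. Use the control $\bar u+\ep(u-\bar u)$, and the mixture of $\bar c$ and $\mathbf c$ with weights $1-\ep$ and $\ep$. The derivatives of $b$ are bounded and continuous, so $\sup_\tau\|X^\ep_\tau-\bar X_\tau-\ep Z_\tau\|=o(\ep)$. Lemma \ref{dpp} applies to $X^\ep$, and by Lemma \ref{value} it is an equality at $\ep=0$. Subtract this equality, divide by $\ep$, and use $\pi\in\partial V_s(\bar X_s)$. In the limit,
\[
\EE[\pi\eta]\ge\int_s^t\big(R'_\tau(Z_\tau)+G_\tau(\mathbf c_\tau)-G_\tau(\bar c_\tau)\big)d\tau+\min_{\rho\in\partial V_t(\bar X_t)}\EE[\rho Z_t].
\]
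The last term is the directional derivative of the continuous concave function $V_t$. By Lemma \ref{deriv}, it follows that $\min_{\mathcal B}\Lambda_\theta\le0$ for each $\theta$.

Each $\Lambda_\theta$ is affine and weakly continuous. These functions form a convex family, because a mixture of mixed consumptions is a mixed consumption. By the minimax theorem \cite{Fa}, one pair $(g,\rho)\in\mathcal B$ satisfies $\Lambda_\theta(g,\rho)\le0$ for all $\theta$.

Solve the backward equation \eqref{adj} with this $g$, with $N=0$ and with $p_t=\rho$. It\^o's formula for $pZ$ turns $\Lambda_\theta\le0$ into
\begin{align*}
\EE[(p_s-\pi)\eta]&+\EE\int_s^t(p\bar b_u+\si_2^\top q)\cdot(u-\bar u)\,d\tau\\
&+\int_s^t\big(G_\tau(\mathbf c_\tau)-G_\tau(\bar c_\tau)-\EE[p_\tau(\hat c_\tau-\bar c_\tau)]\big)d\tau\le0 .
\end{align*}
Varying $\eta$ alone gives $p_s=\pi$. Varying $u$ alone gives \eqref{vi}. For (M2), fix a $C$-valued $Q$. Take $c_\tau=Q(\rk_\tau(-p_\tau))$ on an arbitrary Borel set of times, and $c_\tau=\bar c_\tau$ elsewhere. This gives the inequality for this $Q$ at a.e.\ $\tau$. By (H.4), a countable dense set of functions $Q$ suffices.
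\qed

\begin{lemma}\label{noatom}
If a solution of \eqref{adj} satisfies {\rm(M1)} for a.e.\ $t$, then $p_t$ has a continuous distribution for a.e.\ $t$.
\end{lemma}
{\bf Proof:}
Take $v=\bar u_t+e$ in \eqref{vi}. This gives $q_t\cdot\si_2(t)e\le-p_t\bar b_u(t)\cdot e<0$, so $q\ne0$ almost everywhere. Let $p'$ be an independent copy of $p$. Then $D=p-p'$ is a semimartingale on the product space, and its continuous martingale part satisfies $d[D^c]_t\ge|q_t|^2dt$. The occupation time formula \cite[Chapter IV, Section 7]{Pr} gives $\int_0^T\mathbf 1_{\{D_t=0\}}d[D^c]_t=0$. Hence $p_t\ne p'_t$ a.s.\ for a.e.\ $t$, which is the claim.
\qed

\subsection{Completion of the proof}

\noindent{\bf Proof of Theorem \ref{main}, necessity:}

{\em Step 1: approximate adjoint processes.}
Let $t_k=kT/n$, and write $[t]=t_k$ for $t\in(t_k,t_{k+1}]$. Choose $p^n_0\in\partial V_0(x_0)$. Apply Lemma \ref{step} on the successive intervals, with $\pi=p^n_{t_k}$ and
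\[
\xi^n_t=\rk_t\big(\bar X_t,-p^n_{[t]}\big).
\]
This gives a solution $(p^n,q^n,g^n,0)$ of \eqref{adj} on $[0,T]$. It satisfies \eqref{vi}, (M2) and $g^n_t\in\cK_t(\xi^n_t)$ for a.e.\ $t$. Also $p^n_{t_k}\in\partial V_{t_k}(\bar X_{t_k})$ for all $k$. It satisfies (M4) as well: use $V_T\ge L$ and $V_T(\bar X_T)=L(\bar X_T)$, and test the supergradient $p^n_T$ at $Q(\rk_T(-p^n_T))$.

By \eqref{pibd} and the bound on $g^n$, the estimate for backward equations gives $\EE\sup_t|p^n_t|^2+\EE\int_0^T|q^n_t|^2dt\le K$. Consequently
\begin{equation}\label{mod}
\int_0^{T-a}\|p^n_{t+a}-p^n_t\|^2dt\le Ka,\qquad\int_0^T\|p^n_t-p^n_{[t]}\|^2dt\le K/n .
\end{equation}

{\em Step 2: compactness.}
By \eqref{mod}, the quantity $\EE\iint|p^n_t-p^n_s|^2|t-s|^{-3/2}ds\,dt$ is bounded in $n$. The Sobolev space $H^{1/4}(0,T)$ embeds compactly in $L^2(0,T)$. So the laws of $(W,p^n,p^n_T)$ on $C([0,T];\RR^m)\times L^2(0,T)\times\RR$ are tight.

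Pass to a subsequence and apply Skorokhod's representation theorem. On a new space we obtain Brownian motions $W^{(n)}$ such that, almost surely,
\[
\big(W^{(n)},p^n(W^{(n)}),p^n_T(W^{(n)})\big)\to(W,y,y_T).
\]
From now on $p^n,q^n,g^n,\xi^n$ are evaluated at $W^{(n)}$. By (e), every fixed square-integrable functional of $W^{(n)}$ converges in $L^2$ to the same functional of $W$. This applies to $\bar X$, $\bar u$, $\bar c$, $\bar b_x$ and $\bar b_u$.

By uniform integrability, $p^n\to y$ in $L^1(dt\otimes\PP)$. Using \eqref{mod} and a further subsequence, we find a set $S\subset(0,T)$ of full measure such that
\[
p^n_t\to y_t\quad\text{and}\quad p^n_{[t]}\to y_t\quad\text{in }L^1(\PP),\qquad t\in S .
\]
Also $p^n_T\to y_T$ in $L^1(\PP)$. These convergences hold weakly in $L^2$ too. We may further assume that $q^n\to q'$ and $g^n\to g'$ weakly in $L^2(dt\otimes\PP)$.

{\em Step 3: the adjoint equation.}
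Put $S'=S\cup\{T\}$. Let $\cG^0_t$ be generated by the null sets and the variables $(W_r,y_r)$ with $r\in S'$ and $r\le t$. Let $(\cG_t)$ be its right-continuous version. Independence of the future increments from the past passes to the limit, so $W$ is a $(\cG_t)$-Brownian motion. Let $q_t$ and $g_t$ be progressive versions of $\EE[q'_t|\cG_t]$ and $\EE[g'_t|\cG_t]$, and put $\alpha=\bar b_xy+\si_1\cdot q+g$.

Let $s<t$ belong to $S'$. Let $\varphi$ be a bounded continuous function of finitely many of the variables that generate $\cG^0_s$. Then
\begin{gather*}
\EE\Big[\varphi\Big(y_t-y_s+\int_s^t\alpha_\tau d\tau\Big)\Big]=0,\\
\EE\Big[\varphi\Big(y_t(W_t-W_s)+\int_s^t\big(\alpha_\tau(W_\tau-W_s)-q_\tau\big)d\tau\Big)\Big]=0 .
\end{gather*}
Indeed, the corresponding identities hold for each $n$ by It\^o's formula, and each of their terms pairs a weakly convergent factor with a strongly convergent one. In the limit, $q'$ and $g'$ multiply adapted factors, so they may be replaced by $q$ and $g$.

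Let $M_t=\EE[y_T+\int_0^T\alpha\,|\,\cG_t]$, taken c\`adl\`ag, and put $p_t=M_t-\int_0^t\alpha$. Then $p_T=y_T$. The first identity says that $y_s+\int_0^s\alpha=\EE[M_T|\cG^0_s]$ for $s\in S$. We have $\cG_{s-}\subset\cG^0_s\subset\cG_s$, and $M$ has at most countably many fixed times of discontinuity. Hence $p_s=y_s$ a.s.\ for a.e.\ $s$.

Write the Kunita--Watanabe decomposition $M=M_0+\int\tilde q\cdot dW+N$. By It\^o's formula, the second identity also holds with $\tilde q$ in place of $q$, for almost all $s<t$. So $\int_0^\cdot(\tilde q-q)d\tau$ is a continuous martingale of finite variation, and $\tilde q=q$. Thus $(p,q,g,N)$ solves \eqref{adj}.

{\em Step 4: conditions {\rm(M1)}, {\rm(M2)} and {\rm(M4)}.}
Fix $v$ in a countable dense subset of $U$. In \eqref{vi} for $(p^n,q^n)$, the first factor converges weakly in $L^2(dt\otimes\PP)$ and the second converges strongly. So the inequality holds for $(y,q')$. Conditioning on $\cG_t$ gives it for $(p,q)$. The same argument gives \eqref{goff} off the atoms.

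For $t\in S'$, the quantile functions $Q_{p^n_t}$ converge to $Q_{y_t}$ in $L^1$ and weakly in $L^2$. Therefore (M2) and (M4) pass to the limit.

Now apply Lemma \ref{value} to $p^n_{[t]}$ and let $n\to\infty$. For a.e.\ $t$ we find that $p_t$ is anti-comonotone with $\bar X_t$, and that $\int_0^aQ_{p_t}\ge\gamma(a)>0$ for all $a$. So $p_t>0$ a.s., and (M1) holds.

{\em Step 5: identification of the rank.}
By Lemma \ref{noatom}, $p_t$ has a continuous distribution for a.e.\ $t$. Fix such a $t\in S$ at which $p_t=y_t$ and the conclusions of Step 4 hold. Work with pairs of independent outcomes $(\omega,\omega')$, and mark the values at $\omega'$ by primes.

The sign of $\bar X_t(W^{(n)}(\omega'))-\bar X_t(W^{(n)}(\omega))$ is a fixed functional of the two paths. By (e), it converges in probability to the sign of $\bar X'_t-\bar X_t$, the value zero included. Moreover $p'_t\ne p_t$ a.s. So the indicator that $\omega'$ precedes $\omega$, in the order that defines $\xi^n_t$, converges in probability to the indicator of
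\[
\{\bar X'_t<\bar X_t\}\cup\{\bar X'_t=\bar X_t,\ p'_t>p_t\}.
\]
By anti-comonotonicity, this event equals $\{p'_t>p_t\}$ up to a null set. Integrating over $\omega'$ gives
\[
\xi^n_t\to1-F_{p_t}(p_t)=\xi_t\quad\text{in probability}.
\]
By (e), $Q(\xi^n_t)\to Q(\xi_t)$ in $L^2(\PP)$ for each $Q\in\cQ$. In particular $\bar X_t=\bar Q_t(\xi_t)$.

For fixed $Q$, this convergence also holds in $L^2(dt\otimes\PP)$. Integrate \eqref{gin} for $(g^n,\xi^n)$ over a Borel set of times, pass to the limit, and replace $g'$ by $g$. We obtain \eqref{gin} for this $Q$ and a.e.\ $t$. A countable dense subset of $\cQ$ then gives (M3).
\qed

\noindent{\bf Proof of Theorem \ref{main}, sufficiency:}
Let $(u,c)$ be admissible, with state $X$ and quantile functions $Q_t$. Adjoin an independent uniform variable to $\cG_0$. Define
\[
D(t)=\langle p_t,Q_t\rangle-\EE[p_t\bar X_t].
\]
Then $D(0)=0$, and $L(X_T)-L(\bar X_T)\le D(T)$ by (M4).

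Let $S\subset(0,T)$ be the set of times at which (M1)--(M3) hold and $p$ is continuous in probability. It has full measure. Take a partition $0=t_0<\dots<t_n=T$ with interior points in $S$. For $k\ge1$, let $(u^k,c^k,X^k)$ be a copy of $(u,c,X)$ started at $Q_{t_k}(\xi_{t_k})$ at time $t_k$. For $k=0$, use the original. Put $\Delta^k=X^k-\bar X$. By \eqref{HL},
\[
D(t_k)=\EE[p_{t_k}\Delta^k_{t_k}],\qquad D(t_{k+1})\le\EE[p_{t_{k+1}}\Delta^k_{t_{k+1}}].
\]
Since $[N,W]=0$, It\^o's formula gives
\begin{align*}
D(t_{k+1})-D(t_k)
&\le\EE\int_{t_k}^{t_{k+1}}\Big(p\big(b(t,u^k,X^k)-\bar b-\bar b_x\Delta^k\big)+q\cdot\si_2(u^k-\bar u)\\
&\hspace{3cm}-p(c^k-\bar c)-g\Delta^k\Big)dt\\
&\le\int_{t_k}^{t_{k+1}}\big(G_t(\bar c_t)-G_t(c_t)-\EE[g_t\Delta^k_t]\big)dt .
\end{align*}
In the second inequality, the sum of the first two terms is nonpositive by the concavity of $b$ and (M1). The third term is bounded by (M2) and \eqref{HL}.

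Sum over $k$ and use \eqref{gin}. This yields
\begin{align*}
J(u,c)-J(\bar u,\bar c)
&\le\sum_k\int_{t_k}^{t_{k+1}}\big(R_t(Q_t)-R_t(\bar X_t)-\EE[g_t\Delta^k_t]\big)dt\\
&\le\sum_k\int_{t_k}^{t_{k+1}}\|g_t\|\,\|Q_t(\xi_t)-X^k_t\|\,dt .
\end{align*}
The last norm is at most $2\sup_\tau\|X_\tau\|$. For $k\ge1$ it is also at most
\[
\|Q_t(\xi_t)-Q_t(\xi_{t_k})\|+2\|X_t-X_{t_k}\| .
\]
Fix $t\in S$ and let the mesh tend to zero, with $t_k\le t<t_{k+1}$. Then $p_{t_k}\to p_t$ in probability. Since $F_{p_t}$ is continuous, $F_{p_{t_k}}\to F_{p_t}$ uniformly, and so $\xi_{t_k}\to\xi_t$ in probability (compare \cite[Lemmas 3.2 and 3.3]{LX}). By (e), the displayed bound tends to zero. Dominated convergence gives $J(u,c)\le J(\bar u,\bar c)$.
\qed

\noindent{\bf Proof of Corollary \ref{cont}:}
Assume the stated conditions. Since $p_T>0$ and $g\ge0$, the linear equation gives $p>0$. So (M1) holds, and Lemma \ref{noatom} applies. By monotonicity, $\xi_t=F_{\bar X_t}(\bar X_t)$ for a.e.\ $t$, and then \eqref{gin} follows from the concavity of $h$. Letting $t\uparrow T$ shows that $p_T$ is anti-comonotone with $\bar X_T$. Hence $Q_{p_T}(1-z)=l'(\bar Q_T(z))w'(1-z)$ for a.e.\ $z$, and (M4) follows from the concavity of $l$. By Theorem \ref{main}, the control is optimal.

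Conversely, let the control be optimal, and take the solution given by Theorem \ref{main}. By (M3), for a.e.\ $t$ the variable $g_t$ is given by \eqref{goff}, and $p_t$ is a nonincreasing function of $\bar X_t$. Taking $Q=\bar Q_T$ in (M4) shows that $p_T$ is anti-comonotone with $\bar X_T$, and hence is a function of it. By (M4) and \eqref{HL}, $\bar X_T$ maximizes $L(Y)-\EE[p_TY]$ over $Y\in L^2(\cF_T)$. The derivative formula of Lemma \ref{deriv}, applied to $L$, now gives \eqref{term}. By uniqueness for linear backward equations, the solution is the $(\cF_t)$-adapted one.
\qed

\section{Application}

The first example extracts the structure of optimal consumption. The second shows that first-order conditions alone are not sufficient. The third gives an optimal control under an arbitrary running distortion allowed by (H.3).

\begin{example}\rm
Let $C=[-a,a']$ with $a,a'>0$, and let $G$ be the CPT value \eqref{cpt}. Assume that $\zeta_-$ is strictly concave and $\varpi_-$ is strictly increasing. The dynamics may be those of Example \ref{ex:intro}. Let $(\bar u,\bar c)$ be optimal, and fix a time at which (M2) and (M3) hold.

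Taking $Q=Q_{\bar c_t}$ in (M2) shows that $\bar c_t$ is a nonincreasing function of $p_t$. By (M3), so is $\bar X_t$. Thus {\em consumption and wealth are comonotone}.

Next put $f(y)=y(a+y)/a$ on $[-a,0]$, and $f=0$ elsewhere. The maps $y\mapsto y\pm f(y)$ are nondecreasing and preserve $[-a,0]$. So $Q\pm f(Q)$ are $C$-valued quantile functions with average $Q$ and with the same gains as $Q$. The loss term of $G$ is $-\int_0^1\zeta_-(Q^-(z))\,d\varpi_-(z)$, whose integrand is strictly convex in $Q^-(z)$. If $f(Q)\ne0$ on an interval of positive length, one of the two perturbations would violate (M2). Hence
\[
\PP\{-a<\bar c_t<0\}=0\quad\text{for a.e.\ }t .
\]
A running loss is therefore either zero or maximal. This is the running counterpart of the two-valued terminal loss in \cite{JZ}. In this model, an optimal control that takes losses always has an atom away from zero.
\end{example}

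In the remaining examples, $U=\RR$, $C=\{0\}$, $G=0$, $\theta>0$, and
\[
dX_t=u_t(\theta\,dt+dW_t),\qquad l'(x)=\sqrt{1+x^2}-x,\qquad \rho_t=e^{-\theta W_t-\theta^2t/2}.
\]
Every $Y\in L^2(\cF_T)$ with $\EE[\rho_TY]=x_0$ is the terminal state of an admissible control.

\begin{example}\label{ex:false}\rm
Let $h=0$, $w(y)=(3y-y^2)/2$ and $\theta\sqrt T\le1/5$. Put $\vartheta=F_{W_T}(W_T)$, and write $\rho_T=\Phi(\vartheta)$ with $\Phi$ decreasing. For an open interval $I\subset(1/4,3/4)$, possibly empty, let $\tau$ reflect $I$ about its midpoint and fix all other points. Define
\[
Q^I(z)=(l')^{-1}\Big(\frac{\la\,\Phi(\tau(z))}{z+1/2}\Big),\qquad X^I_T=Q^I(\tau(\vartheta)).
\]
Since $(l')^{-1}(y)=(y^{-1}-y)/2$, a unique $\la>0$ gives $\EE[\rho_TX^I_T]=x_0$.

The ratio $\Phi(\tau(z))/(z+1/2)$ is strictly decreasing. This is clear outside $I$, and the ratio jumps down at both ends of $I$. On $I$ we have $|(\ln\Phi)'|<2/3<1/(z+1/2)$, because the standard normal density exceeds $0.3$ between its quartiles. So $Q^I$ is strictly increasing, $X^I_T$ has a continuous distribution, and
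\[
l'(X^I_T)\,w'\big(1-F_{X^I_T}(X^I_T)\big)=\la\rho_T .
\]
The adjoint equation with terminal value \eqref{term} has the solution $p=\la\rho$, $q=-\theta p$. Thus the first-order condition $pb_u+q\si_u=0$ holds {\em for every $I$}.

For $I=\emptyset$, the state is an increasing function of $W_t$, and (M1)--(M4) hold with $g=0$. This control is optimal, and its terminal state is given by the formula of \cite{JZ}. For $I\ne\emptyset$, the function $Q^I$ has jumps, so it differs from $Q^\emptyset$. By the uniqueness in Theorem \ref{convex}, none of these controls is optimal.
\end{example}

\begin{example}\label{ex:run}\rm
Let $w(y)=y$, let $\varpi$ be any distortion allowed by (H.3), and put $\psi(z)=\varpi'(1-z)$. We construct a running utility and an initial wealth for which the optimum can be identified. The rank-based equation
\[
dY_t=\big(\theta/2+\psi(F_{Y_t}(Y_t))\big)dt+dW_t,\qquad Y_0=0,
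\]
has a weak solution \cite{JR}. Freeze its distribution functions. The drift is then bounded and measurable, so the solution is strong and belongs to a flow of increasing homeomorphisms $y\mapsto Y^{t,y}_T$ \cite{MNP}. Put
\[
f(t,y)=\EE\big[(\rho_T/\rho_t)\sinh(\theta Y^{t,y}_T)\big].
\]
Because the drift is bounded, $e^{-\theta^2(T-t)/2}f(t,y)$ lies between $\sinh(\theta y-K)$ and $\sinh(\theta y+K)$. So $f(t,\cdot)$ is an increasing homeomorphism of $\RR$, and the relations
\[
h_x(t,f(t,y))=\theta e^{-\theta y},\qquad h(t,0)=0
\]
define a utility that satisfies (H.3).

Take $x_0=f(0,0)$. Then $\bar X_t=f(t,Y_t)$ is an admissible state. The process $p_t=e^{-\theta Y_t}$ is a decreasing function of $\bar X_t$, and
\[
dp_t=-g_tdt-\theta p_tdW_t,\qquad g_t=h_x(t,\bar X_t)\psi\big(F_{\bar X_t}(\bar X_t)\big),\qquad p_T=l'(\bar X_T).
\]
By Corollary \ref{cont}, $\bar X$ is optimal.

Suppose that $\varpi$ is not convex. Then $\psi(z_1)<\psi(z_2)$ for some $0<z_1<z_2<1$. We have $g_t=\theta p_t\psi(\xi_t)$, and $p_t\to1$ as $t\downarrow0$. So for small $t$, $g_t$ is not anti-comonotone with $\bar X_t$. By the argument in Lemma \ref{value}, it is then not a supergradient of $R_t$ on $L^2(\cF_t)$. The supergradient inequality on which the classical verification argument rests therefore fails at this optimal control.
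\end{example}

\section{Concluding Remarks}

Under (H.1)--(H.4), global optimality under probability distortion is equivalent to the adjoint equation \eqref{adj} together with (M1)--(M4). For continuous distributions, the only condition needed beyond the maximization of the Hamiltonian is that the adjoint process be ordered oppositely to the state. The reason is that a scalable risky position makes fair lotteries free in the limit, and this makes the problem concave in the flow of quantile functions.

We have not proved that an optimal control exists in general, and our hypotheses allow the supremum to be infinite. Deterministic coefficients and a scalar state are used each time a control is replaced by a copy. State constraints, $S$-shaped utilities of the state, and state distortions with unbounded derivatives are not covered. We also do not know whether the extension of the probability space can always be avoided when the state has atoms.

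\begin{thebibliography}{99}\small
\bibitem{ABC} B. Acciaio, J. Backhoff-Veraguas and R. Carmona, Extended mean field control problems: stochastic maximum principle and transport perspective, {\em SIAM J. Control Optim.} 57 (2019); arXiv:1802.05754.
\bibitem{ACJ} A. Alfonsi, J. Corbetta and B. Jourdain, Evolution of the Wasserstein distance between the marginals of two Markov processes, {\em Bernoulli} 24 (2018).
\bibitem{Ba} R. F. Bass, Skorokhod imbedding via stochastic integrals, {\em S\'eminaire de Probabilit\'es XVII}, Springer, 1983.
\bibitem{BS} C. Bernard and S. Sturm, Cost-efficiency in incomplete markets, arXiv:2206.12511.
\bibitem{CDa} G. Carlier and R.-A. Dana, Law invariant concave utility functions and optimization problems with monotonicity and comonotonicity constraints, {\em Statist. Decisions} 24 (2006).
\bibitem{CD} R. Carmona and F. Delarue, Forward-backward stochastic differential equations and controlled McKean--Vlasov dynamics, {\em Ann. Probab.} 43 (2015).
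\bibitem{CKS} S. H. Chew, E. Karni and Z. Safra, Risk aversion in the theory of expected utility with rank dependent probabilities, {\em J. Econom. Theory} 42 (1987).
\bibitem{CV} F. H. Clarke and R. B. Vinter, The relationship between the maximum principle and dynamic programming, {\em SIAM J. Control Optim.} 25 (1987).
\bibitem{Dy} P. H. Dybvig, Distributional analysis of portfolio choice, {\em J. Business} 61 (1988).
\bibitem{Fa} K. Fan, Minimax theorems, {\em Proc. Nat. Acad. Sci. USA} 39 (1953).
\bibitem{FS} H. F\"ollmer and A. Schied, {\em Stochastic Finance}, 4th ed., de Gruyter, 2016.
\bibitem{HZ} X. D. He and X. Y. Zhou, Portfolio choice via quantiles, {\em Math. Finance} 21 (2011).
\bibitem{HJZ} Y. Hu, H. Jin and X. Y. Zhou, Consistent investment of sophisticated rank-dependent utility agents in continuous time, {\em Math. Finance} 31 (2021).
\bibitem{JZ} H. Jin and X. Y. Zhou, Behavioral portfolio selection in continuous time, {\em Math. Finance} 18 (2008).
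\bibitem{JK} E. Jouini and H. Kallal, Efficient trading strategies in the presence of market frictions, {\em Rev. Financ. Stud.} 14 (2001).
\bibitem{JR} B. Jourdain and J. Reygner, Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation, {\em Stoch. Partial Differ. Equ. Anal. Comput.} 1 (2013).
\bibitem{Ka} O. Kallenberg, {\em Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\bibitem{Ke} H. G. Kellerer, Markov-Komposition und eine Anwendung auf Martingale, {\em Math. Ann.} 198 (1972).
\bibitem{LX} Q. Liang and J. Xiong, Stochastic maximum principle under probability distortion, arXiv preprint, 2017.
\bibitem{Mc} R. J. McCann, A convexity principle for interacting gases, {\em Adv. Math.} 128 (1997).
\bibitem{MNP} S.-E. A. Mohammed, T. K. Nilssen and F. N. Proske, Sobolev differentiable stochastic flows for SDEs with singular coefficients: applications to the transport equation, {\em Ann. Probab.} 43 (2015).
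\bibitem{Pr} P. Protter, {\em Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.
\bibitem{Qu} J. Quiggin, A theory of anticipated utility, {\em J. Econ. Behav. Organ.} 3 (1982).
\bibitem{St} V. Strassen, The existence of probability measures with given marginals, {\em Ann. Math. Statist.} 36 (1965).
\bibitem{To} J. F. Toland, Duality in nonconvex optimization, {\em J. Math. Anal. Appl.} 66 (1978).
\bibitem{TK} A. Tversky and D. Kahneman, Advances in prospect theory: cumulative representation of uncertainty, {\em J. Risk Uncertain.} 5 (1992).
\bibitem{XZ} J. Xia and X. Y. Zhou, Arrow--Debreu equilibria for rank-dependent utilities, {\em Math. Finance} 26 (2016).
\bibitem{Xu} Z. Q. Xu, A note on the quantile formulation, {\em Math. Finance} 26 (2016).
\bibitem{YZ} J. Yong and X. Y. Zhou, {\em Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
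\end{thebibliography}

\end{document}
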